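\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{fact}{Fact}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\T}{\top}
\newcommand{\eps}{\varepsilon}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\soft}{\operatorname{soft}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Risk}{\mathrm{Risk}}
\newcommand{\TPR}{\mathrm{TPR}}
\newcommand{\FPR}{\mathrm{FPR}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}
\title{Exact High-Dimensional Risk of the Scaled Generalized Minimax Concave Model and Its Gain over LASSO}
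\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The scaled generalized minimax concave (sGMC) model was designed to reduce the bias of LASSO while keeping the cost function convex. How much it gains statistically has remained open. We answer this question for Gaussian sensing matrices whose two dimensions grow proportionally. For every signal distribution with finite variance, sampling ratio, positive noise level and choice of tuning parameters, the sGMC solution decouples into copies of a two-dimensional nonsymmetric thresholding problem. Its parameters are the unique solution of an explicit system. This gives the exact risk and selection errors, and a consistent rule for tuning the model from the data. We then quantify the gain. At low noise, sGMC has strictly smaller risk than optimally tuned LASSO throughout the recovery region when at most a quarter of the entries are nonzero. At the Donoho--Tanner boundary the ratio of the two risks tends to $1/3$, for every sparsity level. Moreover, sGMC goes below the Su--Bogdan--Cand\`es lower bound on the false positives of LASSO at full power, but never by more than a factor of two, and this factor is sharp. The proof treats the model as a monotone inclusion and needs no strong convexity.
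\end{abstract}

\section{Introduction}
A sparse vector $x^\circ\in\R^n$ is commonly estimated from noisy measurements $y=Ax^\circ+\xi\in\R^m$ by solving
\begin{equation}\label{eq:ls}
\underset{x\in\R^n}{\text{minimize}}\quad \tfrac12\norm{y-Ax}_2^2+\lambda\Psi(x),\qquad \lambda>0.
\end{equation}
For LASSO, where $\Psi=\norm{\cdot}_1$, the performance is known precisely when $A$ is Gaussian and $m$, $n$ and the number of nonzero entries are proportional:
\begin{enumerate}[label=(\alph*)]
\item the estimate behaves like scalar soft thresholding in Gaussian noise \cite{BM}, and its risk can be estimated from the data \cite{BEM,MM};
\item its sensitivity to noise has a closed form, which diverges at the Donoho--Tanner phase transition \cite{DT,DMM,WMZ};
\item it cannot find the true variables without also selecting a definite fraction of false ones, however strong the signal is \cite{SBC}.
\end{enumerate}

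The losses in (b) and (c) are largely due to the shrinkage of large coefficients. Selesnick \cite{Sel} proposed to counter this shrinkage with a nonconvex penalty for which (\ref{eq:ls}) is still convex. Its standard form is
\begin{equation}\label{eq:pen}
\Psi(x)=\norm{x}_1-\min_{z\in\R^n}\Big(\norm{z}_1+\frac{\rho}{2\lambda}\norm{A(x-z)}_2^2\Big),\qquad 0\le\rho<1,
\end{equation}
and $\rho=0$ gives LASSO. Zhang and Yamada \cite{ZY} named this the scaled generalized minimax concave (sGMC) model. They showed that it shares the uniqueness, sparseness and piecewise linearity of LASSO solutions, and they recorded its statistical gain over LASSO as an open problem. In this paper we establish the counterparts of (a), (b) and (c) for sGMC, and thereby measure that gain.

\subsection{Our Contributions}
\begin{enumerate}[label=\arabic*)]
\item We determine the limiting joint distribution of the signal and the sGMC saddle point, including their supports (Theorem \ref{thm:main}). Existence and uniqueness for the limiting equations are proved, also when $m<n$. The result yields an observable criterion that selects $(\lambda,\rho)$ optimally (Corollary \ref{cor:tune}).
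\item We compute the low-noise risk and compare it with that of the best LASSO (Theorem \ref{thm:risk}). The ratio tends to $1/3$ at the phase transition, independently of $\rho$, the sparsity and the signal distribution.
\item We show that sGMC has the same phase transition as LASSO, and that it lowers the false positive floor of LASSO at full power by a factor of at most two (Theorem \ref{thm:fp}).
\end{enumerate}

\subsection{Related Works}
The closest statistical result on GMC is the error bound of Liu, Molstad and Chi \cite{LMC}. It has the same order as the LASSO bound and does not decide which estimator is better. Exact results are available for message passing with nonconvex scalar thresholding rules \cite{DJM}. They do not apply to (\ref{eq:pen}), which is nonseparable and depends on $A$.

Exact asymptotics of convex estimators are often derived from the convex Gaussian min-max theorem \cite{TOH}. There, the vector multiplying $A$ from the right belongs to the minimizing player, and the one on the left to the maximizing player. In sGMC, both players multiply $A$ from the right. Extensions exist for matrix variables \cite{Lou,MCGMT} and for successive saddle point problems sharing a design \cite{CCPV}. To our knowledge, they do not cover this simultaneous game.

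We follow the strategy of Bayati and Montanari \cite{BM}, who construct approximate solutions by approximate message passing (AMP) and then use a lower bound on sparse singular values. Starting AMP in a stationary state and tracking successive iterates is an idea from \cite{Bol,DM}. What we add is a Lyapunov function that works for nonsymmetric monotone couplings, an existence proof for the resulting matrix equations, and the analysis of their solutions. The nonsymmetric form of the optimality condition is taken from \cite{ZY}.

\subsection{Paper Organization}
Sec. \ref{sec:not} fixes the notation and the statistical model. Sec. \ref{sec:main} states the exact asymptotics, and Sec. \ref{sec:gain} compares sGMC with LASSO. Secs. \ref{sec:p1}--\ref{sec:p3} prove the three theorems, and Sec. \ref{sec:con} concludes. Quoted results and the proofs of two technical lemmas are in the appendices.

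\section{Notations}\label{sec:not}
\subsection{Functions and Matrices}
The standard normal density and distribution function are $\phi$ and $\Phi$. The letters $Y,Y'$ denote standard normal variables, independent of each other and of the signal. We put $\soft(t,\alpha)=\sign(t)(|t|-\alpha)_+$ and $\psi(t)=\E(Y-t)_+$. Then
\begin{equation}\label{eq:psi}
\psi'(t)=-\Phi(-t),\quad \Phi(-t)-t\psi(t)=\E(Y-t)_+^2,\quad \int_0^\infty\!\psi=\frac14,\quad \int_0^\infty\! t\psi(t)\,dt=\frac{\psi(0)}3 .
\end{equation}
For a random scalar or vector, $\norm{\cdot}$ without a subscript is the $L^2$ norm. For matrices, $\norm{\cdot}_F$, $\norm{\cdot}_{\rm op}$ and $\norm{\cdot}_1$ are the Frobenius, operator and entrywise $\ell_1$ norms. We write $\one=(1,1)^\T$. A square matrix is \emph{monotone} (\emph{strictly monotone}) if its symmetric part is positive semidefinite (definite). The inverse of a strictly monotone matrix is strictly monotone. Positive constants $c,C$ may change from line to line.

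\subsection{Statistical Model}
The following is assumed throughout.
\begin{assumption}\label{as}
$A$, $x^\circ$ and $\xi$ are independent and have i.i.d. entries, distributed as $\mathcal N(0,1/m)$, as $X$, and as $\mathcal N(0,\sigma^2)$, respectively. Here $\E X^2<\infty$ and $\sigma>0$. As $n\to\infty$, $m/n\to\delta\in(0,\infty)$.
\end{assumption}
We set $\eps=\Pb(X\ne0)$. Since the case $\rho=0$ is known, we take $\rho\in(0,1)$. ``With high probability'' means with probability tending to one as $n\to\infty$.

\section{Exact Asymptotics}\label{sec:main}
\subsection{The Optimality Condition and Its Two-Dimensional Counterpart}
Substituting (\ref{eq:pen}) into (\ref{eq:ls}) gives a convex-concave problem in $(x,z)$. Define
\[
M=\begin{bmatrix}1-\rho&\rho\\-\rho&\rho\end{bmatrix},\qquad
M^{-1}=\begin{bmatrix}1&-1\\1&(1-\rho)/\rho\end{bmatrix},\qquad
\Theta(W)=(y\one^\T-AW)M^\T
\]
for $W\in\R^{n\times2}$. The matrix $M$ is strictly monotone. By \cite[Lemma 1 and Thm. 1]{ZY}, saddle points exist, and $\hat W=[\hat x\;\hat z]$ is one if and only if
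\begin{equation}\label{eq:opt}\tag{OPT}
\hat U:=A^\T\hat\Theta\in\lambda\,\partial\norm{\hat W}_1,\qquad \hat\Theta:=\Theta(\hat W).
\end{equation}
The sGMC estimate is $\hat x$.

We now describe the limit of one row of (\ref{eq:opt}). Let $K\in\R^{2\times2}$ be strictly monotone, let $\Sigma\succeq\sigma^2\one\one^\T$, and let $Z\sim\mathcal N(0,\Sigma)$ be independent of $X$. The operator $K+\lambda\partial\norm{\cdot}_1$ is maximal and strongly monotone, so it has a Lipschitz inverse. Hence exactly one $w=(w_1,w_2)^\T$ satisfies
\begin{equation}\label{eq:scalar}
u:=K(X\one+Z-w)\in\lambda\,\partial\norm{w}_1 .
\end{equation}
We write
\[
v=w-X\one,\qquad g=KZ,\qquad \Gamma=K\Sigma K^\T .
\]
Thus $u=g-Kv$, and $v=f(X,g)$ for a Lipschitz function $f$. Let $p_1$, $p_2$ and $p_{12}$ be the probabilities that the support of $w$ equals $\{1\}$, $\{2\}$ and $\{1,2\}$, and put
\begin{equation}\label{eq:N}
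N=\delta^{-1}\big(\diag(p_1/K_{11},\,p_2/K_{22})+p_{12}K^{-1}\big).
\end{equation}

\begin{definition}
A pair $(K,\Sigma)$ as above solves the \emph{state equations} if
\begin{equation}\label{eq:se}\tag{SE}
K^{-1}=M^{-1}+N,\qquad \Sigma=\sigma^2\one\one^\T+\delta^{-1}\E[vv^\T].
\end{equation}
\end{definition}

The next two lemmas are proved in Appendix \ref{app:lem}.

\begin{lemma}\label{lem:tie}
Let $K$ be strictly monotone and $\Sigma\succeq\sigma^2\one\one^\T$. Almost surely, $w_k\neq0$ if and only if $|u_k|=\lambda$. Moreover $\delta N=\E\nabla_gf(X,g)$, and both $N$ and $\E[vv^\T]$ are continuous in $(K,\Sigma)$.
\end{lemma}

\begin{lemma}\label{lem:K}
Let $(K,\Sigma)$ solve (\ref{eq:se}). Put $q_k=p_k/\delta$ and $\beta_k=1-\Pb(w_k\ne0)/\delta$.
\begin{enumerate}[label=(\alph*)]
\item We have $\beta_1,\beta_2>0$ and
\begin{equation}\label{eq:K}
\begin{aligned}
K_{11}&=\beta_1\Big(1-\rho+\frac{\rho^2q_2}{K_{22}+\rho q_2}\Big),&
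K_{12}&=\frac{\rho\beta_2K_{11}}{K_{11}+(1-\rho)q_1},\\
K_{21}&=-\frac{\rho\beta_1K_{22}}{K_{22}+\rho q_2},&
K_{22}&=\rho\beta_2\Big(1+\frac{\rho q_1}{K_{11}+(1-\rho)q_1}\Big).
\end{aligned}
\end{equation}
The first row of $K$ minus the second is $(\beta_1,-j)$, where $j=q_1K_{12}/K_{11}\ge0$. The $k$th column of $K$ has norm at most $C(\rho)\beta_k$, and $\det K\ge\rho(1-\rho)\beta_1\beta_2$.
\item For arbitrary $\beta_k>0$ and $q_k\ge0$, the system (\ref{eq:K}) has exactly one solution with positive diagonal. It depends continuously on $(\beta_1,\beta_2,q_1,q_2,\rho)$.
\item $\Sigma$ and $\Gamma$ are positive definite.
\item There are standard normal variables $Y_1,Y_2$, each independent of $X$, such that
\begin{gather}
\delta^{-1}\E[vu^\T]=\sigma^2\one(K\one)^\T-M^{-1}\Gamma,\label{eq:id}\\
c\norm{g}^2+\delta^{-1}\E[v^\T u]\le C\sigma^2,\label{eq:energy}\\
\delta^{-1/2}\norm{v_k}\le C\norm{g}+\delta^{-1}\E[v_kY_k],\label{eq:proj}
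\end{gather}
where $c$ and $C$ depend only on $\rho$.
\end{enumerate}
\end{lemma}

\subsection{Limiting Distribution of the Solution}
\begin{theorem}\label{thm:main}
Under Assumption \ref{as}, the following holds for every $\lambda>0$ and $\rho\in(0,1)$.
\begin{enumerate}[label=(\alph*)]
\item The system (\ref{eq:se}) has exactly one solution.
\item For any solution $\hat W$ of (\ref{eq:opt}), the empirical law of the rows of $[x^\circ\;\hat W\;\hat U]$ converges to the law of $(X,w,u)$ in the $2$-Wasserstein distance. Also $\hat\Theta^\T\hat\Theta/m\to\Gamma$.
\item The frequency of each zero/nonzero pattern among the triples $(x_i^\circ,\hat x_i,\hat z_i)$ converges to its probability under $(X,w_1,w_2)$.
\end{enumerate}
All limits hold in probability, uniformly for $(\lambda,\rho)$ in compact subsets of $(0,\infty)\times(0,1)$.
\end{theorem}

In particular, the mean squared error $\norm{\hat x-x^\circ}_2^2/n$ and, for $0<\eps<1$, the true and false positive rates of $\hat x$ converge to
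\[
\Risk=\delta(\Sigma_{11}-\sigma^2),\qquad \TPR=\Pb(w_1\ne0\mid X\ne0),\qquad \FPR=\Pb(w_1\neq0\mid X=0).
\]

\begin{remark}[Interpretation of Theorem \ref{thm:main}]
Formally setting $\delta=\infty$ gives $K=M$ and $Z_1=Z_2$. Then $w_1$ is the firm thresholding of $X+Z_1$, as for orthogonal designs \cite{Sel}. For finite $\delta$, the covariance $\Sigma$ has rank two. The two players therefore see different noise, and both noise components affect the estimate.
\end{remark}

\subsection{Tuning from the Data}
Let $\hat q_1$ be the number of indices in the support of $\hat x$ but not of $\hat z$, divided by $m$. Define $\hat q_2$ with the roles exchanged. Let $\hat\beta_1=1-\norm{\hat x}_0/m$ and $\hat\beta_2=1-\norm{\hat z}_0/m$. If both are positive, let $\hat K$ solve (\ref{eq:K}) with these values, and set
\[
\hat\tau^2(\lambda,\rho)=m^{-1}\big[\hat K^{-1}\hat\Theta^\T\hat\Theta\hat K^{-\T}\big]_{11}.
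\]
Otherwise set $\hat\tau^2=\infty$. This statistic uses neither $\sigma$ nor the law of $X$.

\begin{corollary}\label{cor:tune}
Let $\Lambda\subset(0,\infty)\times(0,1)$ be compact. Then $\hat\tau^2\to\sigma^2+\Risk/\delta$ in probability, uniformly on $\Lambda$. If $(\lambda,\rho)$ is chosen to minimize $\hat\tau^2$ over $\Lambda$ up to $o(1)$, the mean squared error converges in probability to $\min_\Lambda\Risk$.
\end{corollary}
\begin{IEEEproof}
Theorem \ref{thm:main}(c) and Lemma \ref{lem:K}(a),(b) give $\hat K\to K$ uniformly. By Theorem \ref{thm:main}(b), $\hat\tau^2\to[K^{-1}\Gamma K^{-\T}]_{11}=\Sigma_{11}$. The mean squared error also converges uniformly, which gives the last claim.
\end{IEEEproof}

\section{Statistical Gain over LASSO}\label{sec:gain}
\subsection{The LASSO Benchmarks}
Let $0<\eps<1$. For $\alpha\ge0$ define
\[
\mu(\alpha)=\eps(1+\alpha^2)+2(1-\eps)\E(Y-\alpha)_+^2,\qquad d(\alpha)=\eps+2(1-\eps)\Phi(-\alpha).
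\]
Differentiation and (\ref{eq:psi}) give
\begin{equation}\label{eq:mu}
\mu'(\alpha)/2=\eps\alpha-2(1-\eps)\psi(\alpha),\qquad \mu''=2d,\qquad \mu-d=\alpha\mu'/2 .
\end{equation}
So $\mu$ has a unique minimizer $\alpha_\star>0$. Its minimum $\delta_\star=\mu(\alpha_\star)=d(\alpha_\star)$ is the Donoho--Tanner threshold. For $\delta\ge\delta_\star$, let $\alpha_0\ge\alpha_\star$ be the largest root of $\mu(\alpha)=\delta$.

Suppose $\delta>\delta_\star$. As $\sigma\to0$, the risk of optimally tuned LASSO is $(R_{\rm LA}+o(1))\sigma^2$, where
\[
R_{\rm LA}=\frac{\delta\delta_\star}{\delta-\delta_\star}
\]
(Fact \ref{fact:lasso}). The trade-off curve of \cite{SBC}, evaluated at full power, says that LASSO cannot have $\TPR\to1$ unless $\liminf\FPR\ge2\Phi(-\alpha_0)$.

\subsection{Risk at Low Noise}
For $\delta>\delta_\star$, put $d_0=d(\alpha_0)$, $\omega=\mu'(\alpha_0)/2=(\delta-d_0)/\alpha_0>0$, and
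\[
\av{F(t)}=2(1-\eps)\int_0^\infty F(t)\,\phi(\alpha_0+t)\,dt .
\]
Consider the following equations in two unknowns $(a,b)$:
\begin{align}
b\omega&=\av{t\,\psi(at+b)},\label{eq:la}\\
a\omega&=bd_0+\av{\psi(at+b)}+b\Delta/\alpha_0^2,\qquad\text{where }\Delta:=\delta-d_0+\av{\Phi(-at-b)}.\label{eq:lb}
\end{align}
We use the tuning $\lambda=\ell\sigma$ with $\ell$ large. A quantity $Q$ has \emph{low-noise limit} $Q_0$ if $\lim_{\ell\to\infty}\limsup_{\sigma\to0}|Q-Q_0|=0$.

\begin{theorem}\label{thm:risk}
Fix $\rho\in(0,1)$, a law of $X$ with $0<\eps<1$, and $\delta>\delta_\star$.
\begin{enumerate}[label=(\alph*)]
\item Equations (\ref{eq:la})--(\ref{eq:lb}) have exactly one solution with $a,b>0$. The low-noise limits of $\Risk/\sigma^2$ and $\FPR$ are
\[
R_{\rm G}=\delta\left(\frac{\delta(1+a^2)}{\Delta(1+b^2/\alpha_0^2)}-1\right),\qquad
p_{\rm G}=2\int_0^\infty\Phi(at+b)\,\phi(\alpha_0+t)\,dt,
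\]
and that of $\TPR$ is $1$.
\item If $\alpha_0^2\ge1/2$, then $R_{\rm G}<R_{\rm LA}$. This covers every $\delta>\delta_\star$ when $\eps\le1/4$.
\item For every $\eps\in(0,1)$,
\[
\lim_{\delta\downarrow\delta_\star}\frac{R_{\rm G}}{R_{\rm LA}}=\frac13 .
\]
\item For fixed $\delta$ and $\eps\to0$, we have $R_{\rm G}/\eps\to1$ and $p_{\rm G}/\Phi(-\alpha_0)\to1$.
\end{enumerate}
\end{theorem}

\begin{remark}[Discussion about Theorem \ref{thm:risk}]
The limits depend only on $(\delta,\eps)$. The gain in (c) is about $4.8$ dB. In the regime (d), $R_{\rm LA}\sim2\eps\log(1/\eps)$, whereas sGMC matches least squares on the true support to first order. We do not claim that our tuning of sGMC is optimal, so these are lower bounds on the gain of the best sGMC estimator.
\end{remark}

\subsection{False Discoveries}
\begin{theorem}\label{thm:fp}
Fix $\delta>0$ and $\eps\in(0,1)$.
\begin{enumerate}[label=(\alph*)]
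\item For every law of $X$ with $\Pb(X\ne0)=\eps$ and every $(\sigma,\lambda,\rho)$,
\[
\Phi(-\alpha)\le\FPR\le2\Phi(-\alpha),\qquad\text{where }\alpha=\lambda/\sqrt{\Gamma_{11}} .
\]
\item If $\TPR\to1$ along any sequence of such laws and parameters, then $\delta\ge\delta_\star$ and $\liminf\FPR\ge\Phi(-\alpha_0)$.
\end{enumerate}
\end{theorem}

\begin{remark}[Consequences of Theorems \ref{thm:risk} and \ref{thm:fp}]
The formula for $p_{\rm G}$ gives $p_{\rm G}<2\Phi(-\alpha_0)$. Hence sGMC goes strictly below the LASSO floor for every $\eps$ and every $\delta>\delta_\star$. By Theorem \ref{thm:fp}(b) it cannot go below half of that floor, and by Theorem \ref{thm:risk}(d) the constant $1/2$ cannot be increased. Finally, for a fixed law of $X$, $\Risk\to0$ forces $\TPR\to1$. No tuning therefore achieves vanishing risk when $\delta<\delta_\star$.
\end{remark}

\section{Proof of Theorem \ref{thm:main}}\label{sec:p1}
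The proof has three steps. We first show that (\ref{eq:se}) has a solution. From any solution we then construct approximate solutions of (\ref{eq:opt}) with the predicted law. Finally we show that the exact solutions are close to them, which also gives uniqueness.

\subsection{Step 1: Solve the State Equations}
The main obstacle is that $K$ could become singular. The next lemma excludes this. Its second case is used in Sec. \ref{sec:p2}.

\begin{lemma}\label{lem:nondeg}
Fix $\lambda$ and $\rho$. Consider a sequence of solutions of (\ref{eq:se}) in which $\delta$ is bounded away from zero and $\Sigma$ is bounded. Suppose that either (i) $\sigma$ and the law of $X$ are fixed, or (ii) $\Pb(X\ne0,\ w_1w_2=0)\to0$. Then $\beta_1,\beta_2$ are bounded away from zero, and $K^{-1}$ is bounded.
\end{lemma}
\begin{IEEEproof}
Suppose $\beta_1\to0$ along a subsequence. Since $\delta(1-\beta_1)\le1$, the values of $\delta$ are bounded, and hence so is $\norm{Z-v}$. By Lemma \ref{lem:K}(a), $K_{11}(Z_1-v_1)\to0$ in $L^2$. On the event $\{w_1\ne0,w_2=0\}$ we have
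\[
\lambda=|K_{11}(Z_1-v_1)+K_{12}(X+Z_2)| .
\]
So for each $\eta\in(0,\lambda/2)$, this event is contained, up to probability $o(1)$, in $\{\,||K_{12}(X+Z_2)|-\lambda|\le\eta\}$.

In case (i), $X+Z_2$ has bounded density and bounded second moment. Splitting on $|X+Z_2|\le L$ bounds the probability of the last event by $C(L\eta+L^{-2})$ for every $L$, whatever $K_{12}$ is. In case (ii), only $X=0$ matters. Then $K_{12}Z_2$ is a centered Gaussian, and the probability is at most $C\eta$ whatever its variance is. In both cases $p_1\to0$, and so $\beta_2\le\beta_1+q_1\to0$.

The same argument with the indices exchanged shows that $\beta_2\to0$ implies $\beta_1\to0$. In either situation $K\to0$, and hence $u=K(Z-v)\to0$ in $L^2$. This contradicts $\Pb(|u_1|=\lambda)=\delta(1-\beta_1)$. The bound on $K^{-1}$ follows from Lemma \ref{lem:K}(a).
\end{IEEEproof}

Let $\mathcal C$ be the closed convex cone of pairs $(N',Q)$ with $N'$ monotone and $Q\succeq0$. Given such a pair, set $K=(M^{-1}+N')^{-1}$ and $\Sigma=\sigma^2\one\one^\T+Q$, and define
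\[
\mathcal T(N',Q)=(N,\ \delta^{-1}\E[vv^\T]).
\]
By (\ref{eq:N}) and Lemma \ref{lem:tie}, $\mathcal T$ maps $\mathcal C$ continuously into itself. Its fixed points solve (\ref{eq:se}). By Fact \ref{fact:fix}, it suffices to bound the solutions of $(N',Q)=t\,\mathcal T(N',Q)$ for $t\in(0,1]$. These are solutions of (\ref{eq:se}) with $\delta$ replaced by $\delta'=\delta/t\ge\delta$.

Since $v^\T u\ge\lambda\norm{w}_1-2\lambda|X|$, inequality (\ref{eq:energy}) bounds $\norm{g}$ and $\E|v_k|/\delta'$ uniformly in $t$. Choose $L$ with $\E[Y^2;|Y|>L]\le\delta/4$. Then
\[
\E[v_kY_k]\le L\,\E|v_k|+\tfrac12\sqrt{\delta'}\,\norm{v_k}.
\]
Inserting this into (\ref{eq:proj}) bounds $\norm{v_k}/\sqrt{\delta'}$, and hence $Q$. Lemma \ref{lem:nondeg}(i) now bounds $N'=K^{-1}-M^{-1}$. Thus (\ref{eq:se}) has a solution.

\subsection{Step 2: Construct Approximate Saddle Points}
Fix any solution of (\ref{eq:se}). Let $G^0\in\R^{n\times2}$ have i.i.d. $\mathcal N(0,\Gamma)$ rows, independent of the data, and let $R^{-1}=0$. Applying $f$ row by row, define for $t\ge0$
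\begin{equation}\label{eq:amp}
V^t=f(x^\circ,G^t),\quad R^t=(\xi\one^\T-AV^t+R^{t-1}N^\T)K^\T,\quad G^{t+1}=A^\T R^t+V^tK^\T .
\end{equation}
By Fact \ref{fact:amp}, the rows of the $G^t$ are asymptotically distributed as jointly Gaussian vectors $g^t$. By (\ref{eq:se}), each $g^t$ has covariance $\Gamma$. Put
\[
v^t=f(X,g^t),\qquad \bar g=g^{t+1}-g^t,\qquad \bar v=v^{t+1}-v^t,\qquad D_t=\E[\bar g\bar g^\T].
\]

Three relations hold. Fact \ref{fact:amp} gives $D_{t+1}=\delta^{-1}K\,\E[\bar v\bar v^\T]K^\T$. Monotonicity of the subdifferential gives $\bar v^\T(\bar g-K\bar v)\ge0$. Gaussian integration by parts gives $\E[\bar v\bar g^\T]=\delta ND_t$, because the mean Jacobian of $f$ equals $\delta N$ at both times. Combining them,
\begin{equation}\label{eq:lyap}
\tr(K^{-1}D_{t+1})=\delta^{-1}\E[\bar v^\T K\bar v]\le\tr(ND_t)=\tr(K^{-1}D_t)-\tr(M^{-1}D_t).
\end{equation}
Since $K^{-1}$ and $M^{-1}$ are strictly monotone, summing over $t$ shows that $D_t\to0$.

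Let $W^t=V^t+x^\circ\one^\T$ and $U^t=G^t-V^tK^\T$. Then $U^t\in\lambda\partial\norm{W^t}_1$. For each $t$, the empirical law of $[x^\circ\;W^t\;U^t]$ converges to the law of $(X,w,u)$. From (\ref{eq:amp}) and $K^{-1}=M^{-1}+N$ we obtain
\begin{equation}\label{eq:res}
\Theta(W^t)-R^t=(R^t-R^{t-1})N^\T M^\T,\qquad A^\T R^t-U^t=G^{t+1}-G^t .
\end{equation}
By Fact \ref{fact:amp}, for $t\ge1$ both $\norm{R^t-R^{t-1}}_F^2/m$ and $\norm{G^{t+1}-G^t}_F^2/n$ converge to $\tr D_t$.

Write $\Theta'$ for the map $\Theta$ with $\rho$ replaced by $\rho'$. Since $\norm{A}_{\rm op}$ is bounded (Fact \ref{fact:rip}), we have proved the following. For every $\eta>0$ there are $t$ and a neighborhood of $(\lambda,\rho)$ such that, with high probability, all $(\lambda',\rho')$ in this neighborhood satisfy
\begin{equation}\label{eq:approx}
\norm{E}_F+\norm{\Theta'(W^t)-R^t}_F\le\eta\sqrt n,\qquad E:=A^\T\Theta'(W^t)-(\lambda'/\lambda)U^t .
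\end{equation}
We shrink the neighborhood so that $|\lambda'-\lambda|+|\rho'-\rho|\le\eta$ on it.

\subsection{Step 3: Pass from Approximate to Exact Saddle Points}
Let $\eta$ be small, and let $\hat W$ solve (\ref{eq:opt}) at such a point $(\lambda',\rho')$. The bounds below hold with high probability, simultaneously over the neighborhood. Their constants do not depend on $\eta$ or $t$.

Pairing (\ref{eq:opt}) with $\hat W$ gives
\[
\lambda'\norm{\hat W}_1+(1-\rho')\norm{A\hat x}_2^2+\rho'\norm{A\hat z}_2^2=y^\T A\hat x .
\]
Hence $\norm{A\hat W}_F\le C\sqrt n$ and $\norm{\hat W}_1\le Cn$. By Fact \ref{fact:rip}, the difference $B=\hat W-W^t$ satisfies $\norm{B}_F\le C\sqrt n$. Monotonicity of the subdifferential gives $\tr\big(B^\T(\hat U-(\lambda'/\lambda)U^t)\big)\ge0$, and therefore
\[
\min\{\rho',1-\rho'\}\norm{AB}_F^2\le\tr(B^\T E)\le C\eta n .
\]
Together with (\ref{eq:approx}), this yields
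\begin{equation}\label{eq:fit}
\norm{AB}_F+\norm{\hat\Theta-R^t}_F+\norm{\hat U-U^t}_F\le C\sqrt{\eta n}.
\end{equation}

Next we show that the columns of $B$ are sparse. By Lemmas \ref{lem:tie} and \ref{lem:K}(a), there are $k_1<k_0<\delta$ and $\eta_0>0$ with $\Pb(|u_k|\ge\lambda-\eta_0)<k_1$ for $k=1,2$. Take $\eta\le\eta_0/2$. If $B_{ik}\ne0$, then
\[
|U^t_{ik}|\ge\lambda-\eta_0\qquad\text{or}\qquad|\hat U_{ik}-U^t_{ik}|\ge\eta_0/2 .
\]
The first alternative holds for at most $k_1n$ indices $i$. By (\ref{eq:fit}), the second holds for at most $C\eta n$ indices. For small $\eta$, each column of $B$ thus has at most $k_0n$ nonzero entries. Fact \ref{fact:rip} and (\ref{eq:fit}) give $\norm{B}_F\le C\sqrt{\eta n}$. Since $\eta$ is arbitrary and $(R^t)^\T R^t/m\to\Gamma$, this proves (b).

For (c), note that $\{w_k\ne0\}$ is open, so the lower limit of its empirical frequency is at least its probability. Every nonzero $\hat W_{ik}$ has $|\hat U_{ik}|=\lambda'$. Hence the upper limit, as the neighborhood shrinks, is at most $\Pb(|u_k|=\lambda)$, which is the same number by Lemma \ref{lem:tie}. The frequency of the open set $\{X\ne0\}$ converges by the law of large numbers. Each of the three indicators can therefore be approximated from below by a continuous function with arbitrarily small asymptotic empirical $L^1$ error. Applying (b) to products of these functions proves (c).

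We have shown (b) and (c) for an arbitrary solution of (\ref{eq:se}). All solutions therefore have the same $\E[vv^\T]$ and the same $p_1,p_2,p_{12}$. They have the same $\Sigma$ by (\ref{eq:se}) and the same $K$ by Lemma \ref{lem:K}(b). This proves (a). Finally, the estimates hold simultaneously on a neighborhood of each $(\lambda,\rho)$. So the limits are continuous in $(\lambda,\rho)$, and a finite cover gives uniformity on compact sets. \hfill$\blacksquare$

\section{Proof of Theorem \ref{thm:risk}}\label{sec:p2}
Dividing $(X,\sigma,\lambda)$ by $\lambda$ changes neither $\Risk/\sigma^2$ nor the supports. In the low-noise limit, $\sigma$ tends to zero before $\ell$ grows. By a diagonal argument, it thus suffices to treat sequences in which $X$ runs through positive multiples of a fixed random variable and
\begin{equation}\label{eq:seq}
\lambda=1,\qquad\sigma\to0,\qquad\Pb(0<|X|\le\sigma^{-3})\le\sigma^6 .
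\end{equation}
Step 1 shows that $v_2$ stays bounded while $v_1$ has order $\sigma$. Step 2 identifies their limits and proves (a). Step 3 derives (b)--(d).

\subsection{Step 1: Separate the Scales of the Two Players}
Let $S$ be the point of $\partial|X|$ closest to $Y_k/\alpha_\star$. Then $\norm{Y_k-\alpha_\star S}^2=\mu(\alpha_\star)=\delta_\star$, and $v_k(u_k-S)\ge0$ by monotonicity. Hence
\[
\E[v_kY_k]\le\sqrt{\delta_\star}\norm{v_k}+\alpha_\star\E[v_ku_k].
\]
Insert this into (\ref{eq:proj}), sum over $k$, and apply (\ref{eq:energy}):
\[
(\sqrt\delta-\sqrt{\delta_\star})(\norm{v_1}+\norm{v_2})\le C\norm{g}+C\sigma^2-c\norm{g}^2\le C .
\]
So $\Sigma$ is bounded. Let $\mathcal B$ be the event that $X\ne0$ and $\sign w_k\ne\sign X$ for some $k$. Chebyshev's inequality and (\ref{eq:seq}) give $\Pb(\mathcal B)=O(\sigma^6)$. By Lemma \ref{lem:nondeg}(ii), the numbers $\beta_k$ and $K_{kk}$ are bounded away from zero, and $K^{-1}$ is bounded. In particular $Z-v=K^{-1}u$ is uniformly bounded, so $v$ has bounded fourth moments.

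Outside $\mathcal B$ we have $u_2\in\partial|X|$, and hence
\begin{equation}\label{eq:sign}
v_1(u_1-u_2)\ge0 .
\end{equation}
Subtracting the two entries in the first row of (\ref{eq:id}) gives
\[
\norm{g_1-g_2}^2=\sigma^2(\beta_1-j)-\delta^{-1}\E[v_1(u_1-u_2)]\le\sigma^2+O(\sigma^3).
\]
On the other hand, (\ref{eq:se}) gives $\sqrt\delta\norm{g_2}\ge\norm{(Kv)_2}=\norm{g_2-u_2}$, and $\norm{u_2}^2\ge\eps-o(1)$. So $\norm{g_2}$ is bounded away from zero.

If $X=0$, $w_1>0$ and $w_2=0$, then $g_2\le1<g_1$, because $K_{11}>0>K_{21}$. Write $g_1=\vartheta g_2+g_\perp$ with $g_\perp$ independent of $g_2$. Both $\vartheta-1$ and $\norm{g_\perp}$ are $O(\sigma)$, and $g_2$ has bounded density. Hence $\Pb(g_2\le1<g_1)=O(\sigma)$. By symmetry and the bound on $\Pb(\mathcal B)$, we get $p_1=O(\sigma)$, and so $j=O(\sigma)$. Finally, $g_1-g_2=\beta_1Z_1-jZ_2$ by Lemma \ref{lem:K}(a), and $\norm{v_1}\le\sqrt\delta\norm{Z_1}$. Thus
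\begin{equation}\label{eq:scales}
p_1+j+\norm{Z_1}+\norm{v_1}=O(\sigma).
\end{equation}

\subsection{Step 2: Identify the Limit}
Write $Z_2=\tau Y$ and $Z_1=\sigma(a'Y+\nu Y')$ with $\tau,\nu>0$. Put $\alpha=1/(K_{22}\tau)$ and $\gamma=j/(\sigma\beta_1K_{22})$. Since $g_2=K_{22}Z_2+O(\sigma)$ in $L^2$, $\tau$ is bounded away from zero. All these numbers are bounded. We pass to a subsequence on which they, $K$ and the $\beta_k$ converge, and use the same letters for the limits.

\emph{The second player.} By (\ref{eq:scalar}) and (\ref{eq:scales}), $w_2=\soft(X+Z_2,1/K_{22})+O(\sigma)$ in $L^2$. Hence $v_2/\tau\to\zeta$ in $L^2$, where
\[
\zeta=Y-\alpha\sign X\ \text{ if }X\ne0,\qquad \zeta=\soft(Y,\alpha)\ \text{ if }X=0 .
\]
The equation for $\Sigma_{22}$ gives $\delta=\E\zeta^2=\mu(\alpha)$. Also $d(\alpha)=\lim\Pb(w_2\ne0)=\delta(1-\beta_2)<\delta$. By (\ref{eq:mu}), $\mu'(\alpha)>0$, and so $\alpha=\alpha_0$.

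Let $\mathcal A_0=\{X=0,|Y|>\alpha_0\}$ and $\mathcal A=\mathcal A_0\cup\{X\ne0\}$. Let $s$ equal $\sign X$ on $\{X\ne0\}$, $\sign Y$ on $\mathcal A_0$, and $0$ elsewhere. Up to events of vanishing probability, $\{w_2\ne0\}=\mathcal A$ and $u_2=s$ on $\mathcal A$. We record that
\begin{equation}\label{eq:zeta}
\E\zeta^2=\delta,\qquad\E s^2=d_0,\qquad\E[s\zeta]=-\omega,\qquad Y=\zeta+\alpha_0s\ \text{ on }\mathcal A.
\end{equation}

\emph{The first player.} Subtracting the two rows of $u=K(Z-v)$ gives
\begin{equation}\label{eq:H}
\frac{v_1}{\sigma}+\frac{u_1-u_2}{\sigma\beta_1}=H_\sigma:=\frac{Z_1}{\sigma}-\frac{j(Z_2-v_2)}{\sigma\beta_1}.
\end{equation}
The variables $H_\sigma$ are bounded in $L^4$. Since $Z_2-v_2=u_2/K_{22}+O(\sigma)$ in $L^2$, they converge in probability on $\mathcal A$ to $H=a'Y+\nu Y'-\gamma s$. Outside $\mathcal B$, (\ref{eq:sign}) shows that each term on the left of (\ref{eq:H}) has modulus at most $|H_\sigma|$. Outside an event of vanishing probability, there are now three cases.
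\begin{itemize}
\item If $X\ne0$, then $u_1=u_2$, so $v_1/\sigma=H_\sigma$.
\item On $\mathcal A_0$ we have $u_2=s$ and $|u_1-u_2|<2$. Hence $sw_1\ge0$ and $s(u_1-u_2)\le0$, and one of these is an equality. So $v_1/\sigma=s(sH_\sigma)_+$.
\item Outside $\mathcal A$ we have $v_1=0$, because $p_1\to0$.
\end{itemize}
Also $\E[v_1^2;\mathcal B]=O(\sigma^3)$. It follows that $v_1/\sigma\to V$ in $L^2$, where $V$ equals $H$, $s(sH)_+$ and $0$ in the three cases.

\emph{The equations.} In $L^2$ we have $g_2\to Y/\alpha_0$ and $(g_1-g_2)/\sigma\to\beta_1((a'-\gamma/\alpha_0)Y+\nu Y')$. Taking limits in the equations for $\Sigma_{11}$ and $\Sigma_{12}$ and in the $(1,2)$ entry of (\ref{eq:id}) gives
\begin{equation}\label{eq:three}
a'^2+\nu^2=1+\E V^2/\delta,\qquad \E[V\zeta]=\delta a',\qquad \alpha_0^2\,\E[sV]=-\delta\beta_1(a'\alpha_0-\gamma).
\end{equation}
By Cauchy--Schwarz, $a'^2\le\E V^2/\delta$, so $\nu\ge1$. Put $a=a'/\nu$ and $b=(a'\alpha_0-\gamma)/\nu$. By (\ref{eq:zeta}),
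\begin{equation}\label{eq:V}
H=\nu(Y'+a\zeta+bs)\ \text{ on }\mathcal A,\qquad V=H1_{\mathcal A}+\nu s\,(-sY'-a|\zeta|-b)_+1_{\mathcal A_0}.
\end{equation}
Since $H$ has no atoms, $\FPR\to p_{\rm G}$, $\TPR\to1$ and $\delta\beta_1=\Delta$. From (\ref{eq:zeta}) and (\ref{eq:V}) we compute
\begin{equation}\label{eq:mom}
\begin{gathered}
\E[V\zeta]/\nu=a\delta-b\omega+\av{t\psi(at+b)},\qquad
\E[sV]/\nu=-a\omega+bd_0+\av{\psi(at+b)},\\
\E[VY']/\nu=\Pb(V\ne0)=\delta-\Delta,
\end{gathered}
\end{equation}
the last by Gaussian integration by parts. The last two equations of (\ref{eq:three}) are therefore (\ref{eq:la}) and (\ref{eq:lb}). These force $b>0$ and then $a>0$. Moreover,
\[
\E V^2=\E[VH]=\nu^2(\delta-\Delta+\delta a^2-b^2\Delta/\alpha_0^2).
\]
So the first equation of (\ref{eq:three}) becomes
\begin{equation}\label{eq:nu}
\nu^2\Delta(1+b^2/\alpha_0^2)=\delta ,
\end{equation}
and $\Risk/\sigma^2\to\E V^2=\delta(\nu^2(1+a^2)-1)=R_{\rm G}$.

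\emph{Uniqueness.} Let $\mathcal K$ be the convex cone of square integrable variables $V$ that vanish outside $\mathcal A$ and satisfy $sV\ge0$ on $\mathcal A_0$. With $V^\perp=V-\zeta\,\E[V\zeta]/\delta$, define on $\mathcal K$
\[
J(V)=\Big(\sqrt{1+\norm{V^\perp}^2/\delta}-\E[VY']/\delta\Big)^2+\big(\alpha_0\E[sV]/\delta\big)^2 .
\]
The first bracket is a strictly convex function of $V^\perp$. It is positive because $\E[VY']=\E[V^\perp Y']\le\sqrt{d_0}\norm{V^\perp}$ and $d_0<\delta$. Since $\E[s\zeta]\ne0$, the functional $J$ is strictly convex.

Given any positive solution of (\ref{eq:la})--(\ref{eq:lb}), define $\nu$ by (\ref{eq:nu}) and $H,V$ by (\ref{eq:V}). The computations above show that $V^\perp=V-\nu a\zeta$, that the square root equals $\nu$, and that the first bracket equals $\nu\Delta/\delta$. Among variables vanishing outside $\mathcal A$, the gradient of $J$ at $V$ is thus $2\Delta\delta^{-2}(V-H1_{\mathcal A})$. As $V$ is the projection of $H1_{\mathcal A}$ onto $\mathcal K$, it is the unique minimizer of $J$. Its restriction to $\{X\ne0\}$ determines $(\nu,a,b)$. Hence the solution is unique, all subsequences have the same limit, and (a) follows.

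\subsection{Step 3: Compare with LASSO}
Put $f_0=2(1-\eps)\phi(\alpha_0)$ and $h=\alpha_0-\alpha_\star$.

\emph{Proof of (b).} The inequality $R_{\rm G}<R_{\rm LA}$ is equivalent to $(1+a^2)(\delta-\delta_\star)<\Delta(1+b^2/\alpha_0^2)$. It therefore suffices to prove
\begin{equation}\label{eq:goal}
a^2(\delta-\delta_\star)<\av{\Phi(-at-b)}+(\delta_\star-d_0).
\end{equation}
Let $S_0=a\omega-bd_0$. Since $\mu''\ge2d_0$ on $[\alpha_\star,\alpha_0]$, we have $\delta-\delta_\star\le2\omega h-d_0h^2$. Hence
\begin{equation}\label{eq:taylor}
a^2(\delta-\delta_\star)\le2ah(bd_0+S_0)-d_0a^2h^2\le b^2d_0+2ahS_0 .
\end{equation}
For the first term, (\ref{eq:psi}), (\ref{eq:la}) and (\ref{eq:lb}) give
\[
\av{\Phi(-at-b)}>a\av{t\psi(at+b)}=ab\omega\ge b^2d_0 .
\]
For the second, the same equations and $\delta-d_0=\alpha_0\omega$ give
\[
S_0=\av{(1+t/\alpha_0)\psi(at+b)}+\alpha_0^{-2}\,b\,\av{\Phi(-at-b)} .
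\]
If $\alpha_0^2\ge1/2$, then $(1+t/\alpha_0)\phi(\alpha_0+t)\le(1+2\alpha_0t)e^{-\alpha_0t}\phi(\alpha_0)\le2\phi(\alpha_0)$. As $\psi$ is decreasing,
\[
aS_0\le2f_0\Big(\int_b^\infty\psi+b\psi(b)\Big)\le2f_0\int_0^\infty\psi=\frac{f_0}2 .
\]
Thus $2ahS_0\le f_0h\le d(\alpha_\star)-d(\alpha_0)=\delta_\star-d_0$, and (\ref{eq:taylor}) implies (\ref{eq:goal}). If $\eps\le1/4$, then $\psi(1/\sqrt2)>0.14$ and (\ref{eq:mu}) give $\mu'(1/\sqrt2)<0$. So $\alpha_0>\alpha_\star>1/\sqrt2$.

\emph{Proof of (c).} As $\delta\downarrow\delta_\star$, we have $\alpha_0\to\alpha_\star$, $d_0\to\delta_\star$ and $\omega\to0$. Since $\mu''(\alpha_\star)=2\delta_\star$, we get $\delta-\delta_\star\sim\omega^2/\delta_\star$, and so $R_{\rm LA}\sim\delta_\star^3/\omega^2$.

If $a$ stayed bounded along a subsequence, then $b\le a\omega/d_0\to0$, and the right side of (\ref{eq:la}) would stay away from zero. Hence $a\to\infty$. By (\ref{eq:la}), $b^2d_0\le ab\omega=O(1/a)$, so $b\to0$. Substituting $t\mapsto t/a$ in the integrals and using (\ref{eq:psi}), we obtain with $c_0=f_0\psi(0)$
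\[
a^2b\omega\sim c_0/3,\qquad a\av{\Phi(-at-b)}\sim c_0,\qquad \av{\psi(at+b)}=O(1/a).
\]
In particular $\Delta\to0$. Multiplying (\ref{eq:lb}) by $ab$ gives $ab^2\delta_\star\sim c_0/3$. Dividing $(a^2b\omega)^2$ by $ab^2$ yields $a^3\omega^2\sim c_0\delta_\star/3$. So $\omega=o(1/a)$, and $\Delta=\alpha_0\omega+\av{\Phi(-at-b)}\sim c_0/a$. Therefore
\[
R_{\rm G}\sim\frac{\delta_\star^2a^2}{\Delta}\sim\frac{\delta_\star^2a^3}{c_0}\sim\frac{\delta_\star^3}{3\omega^2}\sim\frac{R_{\rm LA}}3 .
\]

\emph{Proof of (d).} As $\eps\to0$, we have $\alpha_0\ge\alpha_\star\to\infty$. So $\alpha_0\sim\sqrt{\delta/\eps}$ and $\omega\sim\sqrt{\delta\eps}$. The numbers $\av{1}$ and $\av{t}$ are smaller than any power of $\eps$. By (\ref{eq:la}) and (\ref{eq:lb}), so are $b$ and $a$. Thus $\Delta=\delta-\eps+o(\eps)$, and both claims follow from (a). \hfill$\blacksquare$

\section{Proof of Theorem \ref{thm:fp}}\label{sec:p3}
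\subsection{Step 1: Describe the Selection Event}
Let $\kappa=K_{12}/K_{22}$, which lies in $(0,1]$ by Lemma \ref{lem:K}(a). Put $r=XK\one+g$. Solving the second row of (\ref{eq:scalar}) for $w_2$ gives
\[
u_1=r_1-K_{11}w_1-\kappa\soft(r_2-K_{21}w_1,\lambda).
\]
The right side is strictly decreasing in $w_1$, since $K_{21}<0$. Therefore
\begin{equation}\label{eq:F}
w_1>0\iff F>\lambda,\qquad w_1<0\iff F<-\lambda,\qquad F:=r_1-\kappa\soft(r_2,\lambda).
\end{equation}
Multiplying (\ref{eq:id}) by $(1,-1)$ on the left and by $(1,-1)^\T$ on the right gives
\[
\rho^{-1}(\Gamma_{12}-\Gamma_{22})=\delta^{-1}\E[(w_1-w_2)(u_1-u_2)]\ge0 .
\]
Hence $g_1=\vartheta g_2+g_\perp$ with $\vartheta\ge1$, where $g_\perp$ is a nondegenerate centered Gaussian independent of $g_2$.

Condition on $X=0$. Then $F=g_\perp+\chi(g_2)$ with $\chi(t)=\vartheta t-\kappa\soft(t,\lambda)$. If $g_2>\lambda$, then $\chi(g_2)\ge\lambda$, so $F>\lambda$ with conditional probability at least $1/2$. If $g_2\le\lambda$, then $F\ge g_1$. Thus
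\[
\FPR=2\Pb(F>\lambda\mid X=0)\ge\Pb(g_1>\lambda)=\Phi(-\alpha).
\]
For the upper bound, $|\chi(t)|\le\vartheta|t|$, and $\Pb(|g_\perp+t|>\lambda)$ increases with $|t|$. So $\FPR\le\Pb(|g_1|>\lambda)=2\Phi(-\alpha)$. This proves (a).

\subsection{Step 2: Bound the Threshold at Full Power}
Let $Y=g_1/\sqrt{\Gamma_{11}}$. By (\ref{eq:se}), $\delta\Gamma_{11}\ge\E(Kv)_1^2=\E(g_1-u_1)^2$. That is,
\begin{equation}\label{eq:cert}
\delta\ge\E(Y-\alpha u_1/\lambda)^2 .
\end{equation}
Take a subsequence on which $\alpha\to\alpha_\infty\in[0,\infty]$. By (a), it suffices to show $\mu(\alpha_\infty)\le\delta$, where $\mu(\infty)=\infty$. If $\alpha_\infty=0$, then (\ref{eq:cert}) gives $\delta\ge1=\mu(0)$. So assume $\alpha_\infty>0$.

We first show that selections with the wrong sign are negligible. As a function of $X$, the slopes of $F$ are $K_{11}+K_{12}$ and $\det K/K_{22}$, which are both positive. For $t>0$, the probability $e_t=\Pb(F<-\lambda\mid X=t)$ is therefore at most $1/2$. Given $X$, the variable $F$ is a $\sqrt{\Gamma_{11}}$-Lipschitz function of the standardized pair $(g_2,g_\perp)$, because its slope in $g_2$ lies in $[0,\vartheta]$. By (\ref{eq:F}) and the Gaussian isoperimetric inequality,
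\[
\Pb(w_1=0\mid X=t)\ge\Phi\big(\Phi^{-1}(e_t)+2\alpha\big)-e_t .
\]
For each $\eta>0$, the right side is bounded away from zero when $e_t\in[\eta,1/2]$ and $\alpha$ is bounded away from zero. The case $t<0$ is symmetric. Hence $\TPR\to1$ implies $\Pb(u_1=\lambda\sign X\mid X\ne0)\to1$.

In the lower limit, the event $\{X\ne0\}$ thus contributes at least $\eps(1+\alpha_\infty^2)$ to (\ref{eq:cert}). The event $\{X=0\}$ contributes at least $2(1-\eps)\E(Y-\alpha)_+^2$, since $|u_1|\le\lambda$. So $\mu(\alpha_\infty)\le\delta$. \hfill$\blacksquare$

\section{Conclusion}\label{sec:con}
For Gaussian sensing matrices in the proportional regime, we have shown that:
\begin{enumerate}[label=(\alph*)]
\item the sGMC solution is described exactly by a two-dimensional monotone inclusion, and its tuning parameters can be selected optimally from the data;
\item it has the phase transition of LASSO, and near that transition it attains one third of the best low-noise LASSO risk;
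\item it lowers the false positive floor of LASSO at full power, by a factor that approaches two for very sparse signals and never exceeds two.
\end{enumerate}
Correlated designs, the optimal low-noise tuning, and the exact selection trade-off below full power remain open. Inequality (\ref{eq:lyap}) uses only monotonicity, so it may also be useful for other estimators defined by saddle points.

\appendices
\section{Known Facts}
\begin{fact}[State evolution; a special case of \cite{GB}, see also \cite{JM,CMW}]\label{fact:amp}
Under Assumption \ref{as}, let $f:\R\times\R^2\to\R^2$ be Lipschitz and let $g\sim\mathcal N(0,\Gamma)$, $\Gamma\succ0$, be independent of $X$. Suppose that
\[
N=\delta^{-1}\E\nabla_gf(X,g),\qquad \Gamma=K\big(\sigma^2\one\one^\T+\delta^{-1}\E[f(X,g)f(X,g)^\T]\big)K^\T .
\]
Run (\ref{eq:amp}) with the initialization given there. For each fixed $T$, the empirical law of the rows of $[x^\circ\;G^0\cdots G^T]$ converges in probability, in the $2$-Wasserstein distance, to the law of $(X,g^0,\dots,g^T)$. The $g^t$ are centered, jointly Gaussian and independent of $X$. The vector $g^0\sim\mathcal N(0,\Gamma)$ is independent of the others, and
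\[
\E[g^{s+1}(g^{t+1})^\T]=K\big(\sigma^2\one\one^\T+\delta^{-1}\E[f(X,g^s)f(X,g^t)^\T]\big)K^\T .
\]
This matrix is also the limit in probability of $(R^s)^\T R^t/m$.
\end{fact}

\begin{fact}[Sparse singular values]\label{fact:rip}
Let $0<k_0<\delta$. There are $c,C>0$ such that, with high probability, $\norm{A}_{\rm op}\le C$ and $\norm{Ax}_2\ge c\norm{x}_2$ for all $x$ with $\norm{x}_0\le k_0n$. Moreover $\norm{x}_2\le C(\norm{Ax}_2+\norm{x}_1/\sqrt n)$ for all $x\in\R^n$.
\end{fact}
\begin{IEEEproof}
The operator norm bound is standard. For a fixed unit vector $x$, $\Pb(\norm{Ax}_2\le t)\le(\sqrt e\,t)^m$. The sparse unit vectors have a $t/(2C)$-net of size at most $2^n(6C/t)^{k_0n}$. Since $k_0<\delta$, a union bound with $t$ small gives the second claim with $c=t/2$. For the last claim, split off the $\lfloor k_0n\rfloor$ largest entries of $x$. The remainder has Euclidean norm at most $C\norm{x}_1/\sqrt n$.
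\end{IEEEproof}

\begin{fact}[Schaefer's theorem on a cone]\label{fact:fix}
Let $\mathcal T$ be a continuous self-map of a finite-dimensional closed convex cone. If the solutions of $z=t\,\mathcal T(z)$, $t\in(0,1]$, form a bounded set, then $\mathcal T$ has a fixed point.
\end{fact}
This follows from Brouwer's theorem, applied to $\mathcal T$ followed by radial retraction onto a large ball.

\begin{fact}[Low-noise LASSO risk \cite{BM,DMM,WMZ}]\label{fact:lasso}
Fix the law of $X$, with $0<\eps<1$, and let $\delta>\delta_\star$. The limiting LASSO risk $R$ satisfies $\inf_\lambda R/\sigma^2\to R_{\rm LA}$ as $\sigma\to0$.
\end{fact}
The upper bound is the minimax formula of \cite{DMM}. For the lower bound, \cite{BM} gives $R=\E(\soft(X+\tau Y,\alpha\tau)-X)^2$ for some $\alpha\ge0$, with $\tau^2=\sigma^2+R/\delta$. If $R=O(\sigma^2)$, then $\tau\to0$, and Fatou's lemma gives $\liminf R/\tau^2\ge\min\mu=\delta_\star$. This rearranges to $\liminf R/\sigma^2\ge R_{\rm LA}$.

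\section{Proofs of the Technical Lemmas}\label{app:lem}
\subsection{Proof of Lemma \ref{lem:tie}}
Suppose $w_k=0$ and $|u_k|=\lambda$. If the other coordinate of $w$ is nonzero, then $u\in\{\pm\lambda\}^2$, so $X+Z_k=(K^{-1}u)_k$ lies in a finite set. This has probability zero because $\Sigma_{kk}\ge\sigma^2$. If $w=0$, then $X(K\one)_k+g_k=\pm\lambda$. This has probability zero when $\Gamma_{kk}>0$. When $\Gamma_{kk}=0$ it is impossible, since $\Gamma_{kk}\ge\sigma^2(K\one)_k^2$ forces the left side to vanish.

Outside these null events, the signed support of $w$ is locally constant in $(K,g)$. If the support is $I$, then $\nabla_gf$ is $(K_{II})^{-1}$ padded with zeros. Taking expectations gives $\delta N$. Continuity follows by writing $Z$ as $\Sigma^{1/2}$ times a standard normal vector and using dominated convergence.

\subsection{Proof of Lemma \ref{lem:K}}
(a) The first equation of (\ref{eq:se}) is equivalent to $K=M(I-NK)$. With $j=q_1K_{12}/K_{11}$ and $j'=-q_2K_{21}/K_{22}$, it reads
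\[
K=M\begin{bmatrix}\beta_1&-j\\ j'&\beta_2\end{bmatrix}
=\begin{bmatrix}(1-\rho)\beta_1+\rho j'&\rho\beta_2-(1-\rho)j\\ \rho(j'-\beta_1)&\rho(\beta_2+j)\end{bmatrix}.
\]
This gives the row difference. Solving the off-diagonal equations for $K_{12},K_{21}$ and substituting into the diagonal ones gives (\ref{eq:K}). As $K_{11},K_{22}>0$, it follows that $\beta_1,\beta_2>0$. Then
\[
(1-\rho)\beta_1\le K_{11}\le\beta_1,\qquad 0<-K_{21}\le\rho\beta_1,\qquad 0<K_{12}\le\rho\beta_2\le K_{22}\le\frac{\rho\beta_2}{1-\rho},
\]
which proves the remaining claims.

(b) Each diagonal equation has the form $K_{kk}=c_1+c_2/(K_{ll}+c_3)$, where $l\ne k$, $c_1>0$ and $c_2,c_3\ge0$. Its right side lies in the compact interval displayed above. In logarithmic coordinates its derivative has modulus less than one. The composition of the two maps therefore has exactly one fixed point. Continuity follows from compactness and uniqueness.

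(c) A null vector of $\Sigma$ must be orthogonal to $\one$. Its existence would give $Z_1=Z_2$ and $w_1=w_2$ almost surely. Then $p_1=p_2=0$, so $K=\beta_1M$ and $u=\beta_1(X+Z_1-w_1,\,0)^\T$. Thus $w_2=0$, hence $w_1=0$, and $\beta_1|X+Z_1|\le\lambda$ almost surely. This is impossible because $\sigma>0$.

(d) Gaussian integration by parts gives $\E[vg^\T]=\delta N\Gamma$. By (\ref{eq:se}), $\E[vv^\T]K^\T=\delta K^{-1}\Gamma-\delta\sigma^2\one(K\one)^\T$. Subtracting gives (\ref{eq:id}). Its trace gives (\ref{eq:energy}), because $M^{-1}$ is strictly monotone and $K$ is bounded.

The identity $\E[vg^\T]=\delta N\Gamma$ also says that $\delta(Ng)_k$ is the orthogonal projection of $v_k$ onto the span of $g_1,g_2$. Its norm therefore equals $\E[v_kY_k]$ for some unit vector $Y_k$ in this span. Since $Z=M^{-1}g+Ng$ and $\delta^{-1/2}\norm{v_k}\le\norm{Z_k}$, we obtain (\ref{eq:proj}).

\end{document}
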